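\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\numberwithin{equation}{section}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\wto}{\rightharpoonup}

\title{Regularization by noisy memory and mixed Nash equilibria\\ for forward backward stochastic differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a positive market process $X$ whose dynamics depend on its delayed values and on finitely many noisy memories $\int_{t-\delta_j}^t X(s)dB(s)$. We prove that the equation has a unique strong solution when the relative drift is bounded, merely measurable in time, the present state and all the noisy memories, and has two bounded derivatives in the delayed values. The relative volatility is assumed smooth, bounded and positive, and the relative jump sizes deterministic. The solution is continuous with respect to weak* convergence of the drift. Although there is only one Brownian motion, the noise leaving the memory windows regularizes the equation. The result fails for a memory that never forgets. We then consider games with recursive utility, bounded data and compact action sets, where the players control the drift by relaxed feedback of the state and their memories. If the controls enter additively, a Nash equilibrium in mixed strategies exists on every time horizon, without concavity. For general coupling we obtain approximate equilibria, and mixed saddle points in the zero-sum case.
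\end{abstract}

\section{Introduction}

The purpose of this paper is to show that stochastic games with noisy memory can be played with arbitrary measurable feedback of that memory, and that they have equilibria. The noisy memory of a process $X$ with span $\delta>0$ is the It\^o integral $\Lambda(t)=\int_{t-\delta}^t X(s)dB(s)$, where $B$ is the Brownian motion that drives $X$. It was introduced by Dahl et al.~\cite{DMOR}. Dahl~\cite{Dahl} considers a game where each player has a memory span $\delta_i$ and a utility given by a backward stochastic differential equation (BSDE). She assumes that a Nash equilibrium exists and derives maximum principles for it. For maximum principles with more general noisy memories, see Li and Shi~\cite{LiShi}. For existence of equilibria in a linear-quadratic game with delay, see Carmona et al.~\cite{CFMS}.

The controls in \cite{Dahl} are processes adapted to given filtrations, so the span $\delta_i$ does not limit what player $i$ can recall. A player who remembers only $\Lambda_i$ must use a rule $u_i(t)=\alpha_i(t,X(t),\Lambda_i(t))$. Threshold rules are discontinuous, and so are limits of continuous rules in general. We are therefore led to a stochastic differential equation (SDE) whose drift is only measurable in $(X,\Lambda_1,\dots,\Lambda_n)$. As far as we know, the existing well-posedness results for noisy memory need Lipschitz dependence on the memory.

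The theorem of Zvonkin~\cite{Zvonkin} and Veretennikov~\cite{Ver} does not apply, since $n+1$ variables share one Brownian motion. Nor can the drift be removed by a change of measure, since this changes the memories. For degenerate equations, Veretennikov~\cite{Ver2} needs ellipticity in the irregular variables, and Leobacher et al.~\cite{LST} treat a discontinuity along a hypersurface transversal to the noise. For delay equations, Bachmann~\cite{Bachmann} allows a singular drift in the present state together with a regular functional of the past. The closest work is that of Ba\~nos et al.~\cite{BHP}. They allow measurable dependence on the past, on a short time interval, after inserting additional independent fractional Brownian motions into the drift.

We show that noisy memory needs no additional noise. Formally,
\[
d\Lambda_j(t)=X(t)dB(t)-X(t-\delta_j)dB(t-\delta_j),
\]
and over a short interval the increments of $B(t),B(t-\delta_1),\dots,B(t-\delta_n)$ are independent. So the noise that is being forgotten supplies the $n$ missing directions. The difficulty is that this noise is already known at time $t$ and has helped to determine the present state. In its filtration, the solution is anticipating.

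In Section~\ref{sec:estimates} we unfold the equation into a finite degenerate system and prove estimates that survive this anticipation. We build on the averaging estimate and the dyadic argument of Davie~\cite{Davie} (see \cite{Davie2} for nondegenerate multiplicative noise, and \cite{ABLM} for a stochastic sewing form of the argument). We also use the averaging along paths of Catellier and Gubinelli~\cite{CG} and the comparison with a flow of Shaposhnikov~\cite{Shap}. Delayed copies of the noise and of the state have been used before to study densities for smooth coefficients, see Chhaibi and Ekren~\cite{CE} and Ohashi et al.~\cite{ORS}.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:solution}. It gives strong existence, pathwise uniqueness and continuity under weak* convergence of the drift. It holds for a positive market with smooth positive volatility and proportional jumps, and for bounded relative drifts with two bounded derivatives in the delayed values $X(t-\delta_j)$. Theorem~\ref{thm:sharp} shows that forgetting is essential, and that H\"older continuity in the delayed values is not enough. In Section~\ref{sec:games} we prove existence of equilibria in mixed strategies for games with bounded data and controlled drift. The equilibria are exact if the controls enter additively or the game is two-player zero-sum, and approximate otherwise. Section~\ref{sec:example} treats a version of the consumption game of \cite{Dahl} in which the market itself has noisy memory.

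\section{The problem}
\label{sec:problem}

Fix $T>0$ and spans $0<\delta_1<\dots<\delta_n$. Let $B$ be a one-dimensional Brownian motion on $[-\delta_n,T]$, as in \cite{DMOR}. Let $\tilde N$ be an independent compensated Poisson random measure on $[0,T]\times\mb R$ with L\'evy measure $\nu$. They are adapted to a filtration $(\mc F_t)$ satisfying the usual conditions, and their increments after time $t$ are jointly independent of $\mc F_t$. Put
\[
Y_j(t)=X(t-\delta_j),\qquad \Lambda_j(t)=\int_{t-\delta_j}^tX(s)dB(s),\qquad S(t)=(X(t),\bm Y(t),\bm\Lambda(t)).
\]
We consider the SDE
\begin{equation}\label{eq:SDE}
\begin{array}{rcl}
dX(t)&=&X(t^-)\big[b(t,S(t))dt+\sigma(t,S(t))dB(t)+\int_{\mb R}\gamma(t,\zeta)\tilde N(dt,d\zeta)\big],\\[\smallskipamount]
X(t)&=&\xi(t),\qquad t\in[-\delta_n,0].
\end{array}
\end{equation}
The values of $S$ are written $(x,\bm y,\bm\lambda)\in(0,\infty)\times\mb R^n\times\mb R^n$. We assume the following throughout.

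\begin{itemize}
\item[(A1)] $\xi$ is deterministic, continuous and positive. The function $\gamma>-1$ is deterministic and Borel, with $\int_0^T\int_{\mb R}\gamma^2\,\nu(d\zeta)dt<\infty$.
\item[(A2)] $\sigma$ is bounded, Borel, and $C^\infty$ in $(x,\bm y,\bm\lambda)$. On compact sets of these variables, uniformly in $t$, each such derivative is bounded and $\sigma$ has a positive lower bound.
\end{itemize}

Let $\mc O=[0,T]\times(0,\infty)\times\mb R^n$ be the space of the variables $(t,x,\bm\lambda)$. Let $\mc B(L)$ be the set of functions of $\bm y\in\mb R^n$ whose weak partial derivatives of orders $0,1,2$ are bounded by $L$. Our class of drifts is
\[
\mc C(L)=\{f\mbox{ Borel}: f(t,x,\cdot,\bm\lambda)\in\mc B(L)\mbox{ for all }(t,x,\bm\lambda)\in\mc O\}.
\]
In particular, it contains every Borel function of $(t,x,\bm\lambda)$ bounded by $L$. We write $f^k\wto f$ if the convergence holds weak* in $L^\infty(\mc O)$ for each fixed $\bm y$. We call $f\in\mc C(L)$ \emph{smooth} if it is $C^\infty$ with bounded derivatives and vanishes for $(t,x,\bm\lambda)$ outside a compact subset of $\mc O$. Put
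\[
|f|_*(t,x,\bm\lambda)=\sup_{\bm y}\frac{|f(t,x,\bm y,\bm\lambda)|}{1+|\bm y|},
\]
and fix a finite measure $\mathfrak m$ on $\mc O$ equivalent to Lebesgue measure.

\begin{remark}\label{rem:class}
The set $\mc B(L)$ is convex, and it is compact for the weighted norm above by the Arzel\`a-Ascoli theorem. This has two consequences.
\begin{enumerate}
\item[$(i)$] For $f\in\mc C(L)$ and any finite measure $\mu$ on $\mc O$, there are smooth $f^k\in\mc C(L)$ with $\int|f^k-f|_*d\mu\to0$. To see this, approximate $f$ by a finite sum $\sum_l\bm 1_{A_l}(t,x,\bm\lambda)\phi_l(\bm y)$ with disjoint compact $A_l$ and mollified $\phi_l\in\mc B(L)$. Then replace the indicators by cutoff functions with disjoint supports.
\item[$(ii)$] Every sequence in $\mc C(L)$ has a subsequence with a $\wto$-limit in $\mc C(L)$. Choose a subsequence that converges weak* for all rational $\bm y$. By Mazur's lemma, suitable convex combinations converge a.e.\ on $\mc O$ for all these $\bm y$, hence in $\mc B(L)$. This defines the limit, and the Lipschitz bound covers the remaining $\bm y$.
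\end{enumerate}
\end{remark}

Fix $L$. A \emph{market process} is a solution of \eqref{eq:SDE} with $b(t,S(t))$ replaced by a progressively measurable process $\beta$ with $|\beta|\le L$, called its \emph{drift}. Let $\Gamma=\xi$ on $[-\delta_n,0]$ and $d\Gamma(t)=\Gamma(t^-)\int\gamma\,\tilde N(dt,d\zeta)$ on $[0,T]$. Almost every path of $\Gamma$ lies between two positive constants. A market process has the form $X=\Gamma e^{\ell}$, $\Lambda_j(t)=M(t)-M(t-\delta_j)$, where $\ell=0$ on $[-\delta_n,0]$ and
\begin{equation}\label{eq:log}
d\ell(t)=\big(\beta(t)-\tfrac12\sigma^2(t,S(t))\big)dt+\sigma(t,S(t))dB(t),\qquad M(t)=\int_{-\delta_n}^t\Gamma e^\ell dB .
\end{equation}
On successive intervals of length $\delta_1$, this is an ordinary SDE for $(\ell,M)$ with locally Lipschitz coefficients. It does not explode, because $\ell$ has bounded coefficients. Hence each $\beta$ determines a unique market process, and \eqref{eq:SDE} has a unique strong solution when $b$ is smooth. By localization and Gronwall's lemma, $\beta^k\to\beta$ in $L^1(dt\times P)$ implies $S^k\to S$ uniformly on $[0,T]$ in probability (ucp). The laws of $(\ell,M)$, over all market processes, are tight in the space of continuous paths.

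\section{Estimates for the unfolded noisy memory SDE}
\label{sec:estimates}

In this section $\Gamma$ is a fixed deterministic path; we will condition on it in Section~\ref{sec:solution}. We also fix $R\ge1$. Constants $C$ may depend on $L,T,\sigma,\Gamma,R$, the spans and the exponents of the norms. They do not depend on any derivatives of a smooth $f$ or $b$ other than those bounded in the definition of $\mc C(L)$.

Choose $6R$-periodic $C^\infty$ functions $\rho>0$ and $\varpi$ with $\rho(r)=e^r$ on $[-R,R]$ and $\varpi(r)=r$ on $[-2R,2R]$. The \emph{localized} market process with drift $\beta$ solves \eqref{eq:log} with $e^\ell$ replaced by $\rho(\ell)$ everywhere, and with $\Lambda_j$ replaced by $\varpi(\Lambda_j)$ in $\sigma$. It agrees with the original process as long as $|\ell|,|M|\le R$.

The set
\[
D=\{k_1\delta_1+\dots+k_n\delta_n:\ k_j\in\{0,1,2,\dots\}\}\cap[0,T+\delta_n]
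\]
is finite. Let $I=[a,a']\subset[0,T]$ be an interval with no point of $D$ in its interior. Assume that its length is less than $1$ and less than the smallest gap in $D$. Put
\[
D_0=\{d\in D:d\le a\},\qquad D_1=D_0\cup\{d+\delta_j:d\in D_0,\ 1\le j\le n\}.
\]
Then $I-d\subset[0,T]$ for $d\in D_0$, and $I-d\subset[-\delta_n,0]$ for $d\in D_1\setminus D_0$. These intervals are disjoint. Hence $B^d(t)=B(t-d)-B(a-d)$, $d\in D_1$, are the components of a standard Brownian motion $\bm B$ on $I$. Let $(\mc G_t)$ be its filtration, and write $\|\cdot\|_{p|s}=E[|\cdot|^p\,|\,\mc G_s]^{1/p}$.

Let $N=2|D_1|$. A point $w\in\mb R^N$ consists of the \emph{blocks} $(\ell^d,M^d)$, $d\in D_1$. For $f\in\mc C(2L)$ and $d\in D_0$, put
\[
f_d(t,w)=f\Big(t-d,\ \Gamma(t-d)e^{\ell^d},\ \big(\Gamma(t-d-\delta_j)\rho(\ell^{d+\delta_j})\big)_j,\ \big(M^d-M^{d+\delta_j}\big)_j\Big).
\]
Define $\sigma_d$ in the same way, but with $\rho(\ell^d)$ for $e^{\ell^d}$ and with $\varpi$ applied to the last $n$ arguments. For $d\notin D_0$ put $f_d=\sigma_d=0$, and let $\beta=0$ at negative times. For a localized market process, the \emph{unfolded process} $z_t=(\ell(t-d),M(t-d))_{d\in D_1}$ satisfies
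\begin{equation}\label{eq:unfolded}
\begin{array}{rcl}
d\ell^d&=&\big(\beta(t-d)-\frac12\sigma_d^2(t,z_t)\big)dt+\sigma_d(t,z_t)dB^d,\\[\smallskipamount]
dM^d&=&\Gamma(t-d)\rho(\ell^d)dB^d .
\end{array}
\end{equation}
Let $\Sigma(t,w)$ be the diffusion matrix of this system. It has rank at most $N/2$. We use the following three properties.

\begin{itemize}
\item[(P1)] $\Sigma$ is periodic in $w$, and it is bounded together with each of its $w$-derivatives.
\item[(P2)] The coefficients of block $d$, and the functions $f_d$, depend only on the blocks $d'\ge d$.
\item[(P3)] For $d\in D_0$, let $\Pi_dw=(\ell^d,M^d-M^{d+\delta_1},\dots,M^d-M^{d+\delta_n})$. Then $f_d(t,w)=g(t,\Pi_dw,w)$, where $g$ is periodic in its last argument, with derivatives of orders $0,1,2$ in that argument bounded by $C$. If $\bar\Sigma$ is a convex combination of values of $\Sigma$, the eigenvalues of $\Pi_d\bar\Sigma\bar\Sigma^\top\Pi_d^\top$ are at least $1/C$.
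\end{itemize}

For the last claim, note that the columns $d,d+\delta_1,\dots,d+\delta_n$ of $\Pi_d\Sigma$ form a triangular matrix. Its diagonal entries are $\sigma_d$ and $-\Gamma(t-d-\delta_j)\rho(\ell^{d+\delta_j})$. They have fixed signs and are bounded away from zero. This is where the forgotten noise enters.

The process $z$ is not $(\mc G_t)$-adapted in general, since $z_a$ depends on the later values of $B^d$ for $d>0$. We first prove two estimates for adapted processes. The first is a weighted form of the basic estimate in \cite{Davie}.

\begin{lemma}\label{lem:davie}
Let $[s,t]\subset I$, $h=t-s$, $\theta\in[0,1]$ and $p\ge2$. Let $z,z^1,z^2$ be $(\mc G_r)$-It\^o processes in $\mb R^N$ with coefficients bounded by $C$. Assume that $z$ has diffusion matrix $\theta\Sigma(r,z_r^1)+(1-\theta)\Sigma(r,z_r^2)$. Let $dH=H'dr+H''d\bm B$ be a real $(\mc G_r)$-It\^o process, and put $H^*=\sup_{[s,t]}\{|H|+\sqrt h(|H'|+|H''|)\}$. Then, for smooth $f\in\mc C(2L)$,
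\[
\Big\|\int_s^tH_r\nabla f_d(r,z_r)dr\Big\|_{p|s}\le C\sqrt h\,\|H^*\|_{2p|s}.
\]
\end{lemma}

\begin{proof}
Write $f_d$ as in (P3). The derivative of $g$ in its last argument is bounded, so only the derivative in the middle argument matters. Rescale time to $r\in[0,1]$ and put
\[
\eta_r=h^{-1/2}\Pi_dz_{s+hr},\qquad\vartheta_r=(z,z^1,z^2)_{s+hr}.
\]
These processes have bounded coefficients, and $d\langle\eta\rangle_r=\mathsf a(r,\vartheta_r)dr$. By (P1) and (P3), $\mathsf a$ is uniformly elliptic and periodic in $\vartheta$, with bounded $\vartheta$-derivatives. Keep the names $g(r,\eta,\vartheta)$ and $H$ for the rescaled objects. Then $H$ and its coefficients are bounded by $H^*$. The rescaling produces the factor $\sqrt h$, so we must show that
\begin{equation}\label{eq:unit}
\Big\|\int_0^1H_r\,\partial_{\eta_j}g(r,\eta_r,\vartheta_r)dr\Big\|_{p|s}\le C\|H^*\|_{2p|s}.
\end{equation}

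For each fixed $\vartheta$, let $\Psi$ be the bounded solution of
\[
\partial_r\Psi+\tfrac12\,\mathrm{tr}\big(\mathsf a(r,\vartheta)\nabla_\eta^2\Psi\big)=-g,\qquad\Psi(1,\cdot,\vartheta)=0 .
\]
The coefficients do not depend on $\eta$, so $\Psi$ is given by a Gaussian convolution and is $C^\infty$ in $(\eta,\vartheta)$. Let $[\,\cdot\,]_q$ be the supremum of the $L^q([0,1]\times Q)$-norms over all unit cubes $Q\subset\mb R^{n+1}$. For $n+3<q<\infty$,
\[
\|\nabla_\eta\Psi\|_\infty+[\nabla_\eta^2\Psi]_q\le C[g]_q .
\]
For the part of $g$ within distance one of $Q$, this is the $W^{1,2}_q$-estimate for coefficients that depend measurably on time only (see \cite{KrylovPDE}), together with the parabolic Sobolev embedding. For the rest of $g$, it follows from the Gaussian decay of the kernel and its derivatives.

The function $\partial_\vartheta\Psi$ solves the same equation with $g$ replaced by $\partial_\vartheta g+\frac12\mathrm{tr}(\partial_\vartheta\mathsf a\,\nabla^2_\eta\Psi)$, and we may differentiate once more. Thus $U=\partial_{\eta_j}\Psi$ satisfies, uniformly in $\vartheta$,
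\[
\|\nabla_\vartheta^kU\|_\infty+[\nabla_\eta\nabla_\vartheta^kU]_q\le C,\qquad k=0,1,2.
\]
Let $\bar U(r,\eta)=\sup_\vartheta(|\nabla_\eta U|+|\nabla_\eta\nabla_\vartheta U|)$. The Sobolev embedding in the periodic variable $\vartheta$ gives $[\bar U]_q\le C$ for large $q$, hence for every $q<\infty$.

Krylov's estimate \cite[Chapter 2]{KrylovCDP} for It\^o processes with bounded coefficients and uniformly elliptic diffusion states that $E[\int_0^1|\phi(r,\eta_r)|dr\,|\,\mc G_s]\le C\|\phi\|_{L^{n+2}}$. Apply it to $\phi=\bar U^{4p}(1+|\eta-\eta_0|)^{-2}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:krylov}
E\Big[\int_0^1\bar U^{2p}(r,\eta_r)dr\,\Big|\,\mc G_s\Big]\le C.
\end{equation}
By It\^o's formula and the equation for $\Psi$,
\[
dU(r,\eta_r,\vartheta_r)=-\partial_{\eta_j}g\,dr+U'dr+U''d\bm B,\qquad|U'|+|U''|\le C(1+\bar U(r,\eta_r)).
\]
So the integral in \eqref{eq:unit} equals
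\[
-[HU]_0^1+\int_0^1(HU'+H'U+H''\cdot U'')dr+\int_0^1(HU''+UH'')d\bm B .
\]
Now \eqref{eq:unit} follows from \eqref{eq:krylov} and the Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities.
\end{proof}

For smooth $b\in\mc C(L)$, replace $\beta(t-d)$ by $b_d(t,z_t)$ in \eqref{eq:unfolded}. This gives a Lipschitz SDE $dz=G(t,z)dt+\Sigma(t,z)d\bm B$ with $|G|\le C$. Let $\Phi_{s,t}(w)$ be its continuous stochastic flow, see Kunita~\cite{Kunita}. From now on we fix $p=100|D|$, so that $p>40N$.

\begin{lemma}\label{lem:flow}
There is $h_0>0$, independent of $b$ and $I$, such that for $[s_0,t]\subset I$ with $t-s_0\le h_0$ and for $|w-w'|\le1$,
\[
\|\Phi_{s_0,t}(w)-\Phi_{s_0,t}(w')\|_p\le4|w-w'|^{19/20}.
\]
\end{lemma}

\begin{proof}
Let $z^1,z^2$ be the two solutions, $v=z^1-z^2$ and $z^{(\theta)}=\theta z^1+(1-\theta)z^2$. Then
\[
dv=\dot A_rv\,dr+\sum_d\Theta^d_rv\,dB^d,\qquad\dot A_r=\int_0^1\nabla G(r,z_r^{(\theta)})d\theta,
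\]
with adapted matrices $|\Theta^d|\le C$. Let $\mc E_{s,t}$ be the fundamental matrix of the equation without the term $\dot Av\,dr$. Both $\sup_t|\mc E_{s,t}|$ and $\sup_t|\mc E_{s,t}^{-1}|$ have bounded $\mc G_s$-conditional moments of all orders. By It\^o's formula, $\|\mc E_{s,t}\chi\|_p\le(1+C(t-s))\|\chi\|_p$ for $\mc G_s$-measurable $\chi$. Define
\begin{align*}
A_{st}&=\int_s^t\mc E_{r,t}\dot A_r\mc E_{s,r}dr=\mc E_{s,t}\int_s^t\mc E_{s,r}^{-1}\dot A_r\mc E_{s,r}dr,\\
\Delta_{st}&=v_t-\mc E_{s,t}v_s=\int_s^t\mc E_{r,t}\dot A_rv_rdr,\\
Q_{st}&=\Delta_{st}-A_{st}v_s=\int_s^t\mc E_{r,t}\dot A_r\Delta_{sr}dr .
\end{align*}
Apply Lemma~\ref{lem:davie} to each $z^{(\theta)}$, with $H$ the product of an entry of $\mc E_{s,r}^{-1}$ and an entry of $\mc E_{s,r}$. The terms $\sigma_d^2$ in $G$ have bounded gradients, and $\dot A_rv_r=G(r,z^1_r)-G(r,z^2_r)$ is bounded. Hence
\begin{equation}\label{eq:AD}
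\|A_{st}\|_{p|s}\le C\sqrt{t-s},\qquad\|\Delta_{st}\|_p\le C(t-s).
\end{equation}
For $s\le\tau\le r$ we have $\Delta_{sr}=\Delta_{\tau r}+\mc E_{\tau,r}\Delta_{s\tau}$. Therefore
\begin{equation}\label{eq:chen}
Q_{st}=\mc E_{\tau,t}Q_{s\tau}+Q_{\tau t}+A_{\tau t}\Delta_{s\tau}.
\end{equation}

Fix $[s,t]$, and let $\mu(t)=\sup_{s_0\le r\le t}\|v_r\|_p$ and $\epsilon_k=2^{-k}(t-s)$. Let $\epsilon_kq_k$ be the maximum of $\|Q\|_p$ over the dyadic subintervals of length $\epsilon_k$. On each of them,
\[
\|\Delta\|_p\le\min\{C\epsilon_k,\ \epsilon_kq_k+C\sqrt{\epsilon_k}\,\mu(t)\}.
\]
Conditioning at the midpoint in \eqref{eq:chen} and using \eqref{eq:AD}, we get
\[
q_{k-1}\le(1+C\sqrt{\epsilon_k})q_k+C\min\{\sqrt{\epsilon_k},\mu(t)\}.
\]
Since $b$ is smooth, $\dot A$ is bounded, so $q_k\to0$. The product of the factors $1+C\sqrt{\epsilon_k}$ is at most $C$. Let $\varepsilon=|w-w'|>0$ and $\varkappa=1+\ln(1/\varepsilon)$. As $\mu(t)\ge\varepsilon$,
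\[
q_0\le C\sum_k\min\{2^{-k/2},\mu(t)\}\le C\varkappa\mu(t).
\]
Consequently,
\[
\|v_t\|_p\le(1+C\sqrt{t-s})\|v_s\|_p+C\varkappa(t-s)\mu(t).
\]
So there is $c>0$, depending only on $C$, such that $\mu(t)\le2\mu(s)$ whenever $t-s\le c/\varkappa$. Iterating gives $\mu(t)\le2^{1+\varkappa(t-s_0)/c}\varepsilon$. The lemma follows with $h_0=c/20$.
\end{proof}

The next lemma lets us evaluate such estimates at anticipating points.

\begin{lemma}\label{lem:kolm}
Let $\mc H$ be a continuous random field on $\mb R^{N'}$, $N'\le2N$. Assume that $\|\mc H(w)-\mc H(w')\|_p\le\kappa|w-w'|^{19/20}$ for $|w-w'|\le1$. Then there is a random variable $\mc K$ with $\|\mc K\|_p\le C$ such that, a.s.\ for all $w,w'$,
\[
|\mc H(w)-\mc H(w')|\le\kappa\mc K(1+|w|+|w'|)^2|w-w'|^{9/10}.
\]
\end{lemma}

\begin{proof}
We have $19/20-N'/p>9/10$. By Kolmogorov's theorem, the $9/10$-H\"older seminorm $\mc K_\iota$ of $\mc H/\kappa$ on the unit cube at $\iota\in\mb Z^{N'}$ satisfies $\|\mc K_\iota\|_p\le C$. Since $\sum_\iota(1+|\iota|)^{-p}<\infty$, the variable $\sup_\iota\mc K_\iota/(1+|\iota|)$ is bounded in $L^p$. The segment from $w$ to $w'$ meets at most $C(1+|w|+|w'|)$ cubes, and we sum over them.
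\end{proof}

From now on we also require $a'-a\le h_0$. The interval $[0,T]$ is a finite union of intervals $I$ satisfying all our requirements. Let $w,w'$ be arbitrary random points with bounded moments of all orders, and let $\Omega'$ be any event. Lemmas~\ref{lem:flow} and \ref{lem:kolm} and H\"older's inequality give
\begin{equation}\label{eq:flowsub}
E\big[\bm 1_{\Omega'}|\Phi_{s,t}(w)-\Phi_{s,t}(w')|\big]\le C\,E\big[\bm 1_{\Omega'}|w-w'|\big]^{9/10}.
\end{equation}

We now turn to anticipating processes. Call a process $z$ on a subinterval of $I$ \emph{ordered} if the following hold.
\begin{itemize}
\item Each block $d$ is adapted to $(\mc F_{t-d})_t$.
\item $dz=\mathsf b_tdt+\Sigma(t,z_t)d\bm B$ with $|\mathsf b|\le C$, where the integral in block $d$ is an It\^o integral in $(\mc F_{t-d})_t$. This makes sense by (P2).
\item Each moment of the initial value is bounded by a constant $C$.
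\end{itemize}
An unfolded process $z$ is ordered. So is $t\mapsto\Phi_{s,t}(z_s)$. Indeed, by (P2), block $d$ of $\Phi_{s,t}(w)$ is $\mc F_{t-d}$-measurable and depends only on the blocks $d'\ge d$ of $w$. These blocks of $z_s$ are $\mc F_{s-d}$-measurable, so they may be substituted into the It\^o integral of block $d$.

Let $\mc I_{sr}(w)=\int_s^r\Sigma(r',w)d\bm B(r')$, in a version that is $C^\infty$ in $w$. By the same substitution and the Burkholder-Davis-Gundy inequality in each block, an ordered process satisfies
\begin{equation}\label{eq:euler}
\|z_r-z_s\|_q\le C\sqrt{r-s},\qquad\|z_r-z_s-\mc I_{sr}(z_s)\|_q\le C(r-s),\qquad q<\infty .
\end{equation}

\begin{lemma}\label{lem:freeze}
For smooth $f\in\mc C(2L)$ and $d\in D_0$, put $F_{st}(w)=\int_s^tf_d(r,w+\mc I_{sr}(w))dr$.
\begin{enumerate}
\item[$(i)$] If $z$ is ordered, then $\|\int_s^tf_d(r,z_r)dr-F_{st}(z_s)\|_2\le C(t-s)^{7/5}$.
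\item[$(ii)$] If $f^k\in\mc C(2L)$ are smooth, $f^k\wto0$, and $z^k$ are ordered, then $\int_s^tf^k_d(r,z_r^k)dr\to0$ in $L^1(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let $\tau$ be the midpoint of $[s,t]$, let $h=t-\tau$, and put
\[
\mc H(w,w')=\int_\tau^tf_d\big(r,w+\mc I_{\tau r}(w'/\sqrt h)\big)dr .
\]
The derivatives of $\mc H$ at a deterministic point are sums of integrals of the kind in Lemma~\ref{lem:davie}, with $z^1=z^2=w'/\sqrt h$. The weight is $H=1$ for a $w$-derivative, and an entry of $h^{-1/2}\nabla\mc I_{\tau r}$ for a $w'$-derivative. In both cases $\|H^*\|_{2p}\le C$. Hence $\|\nabla\mc H(w,w')\|_p\le C\sqrt h$, and Lemma~\ref{lem:kolm} applies with $\kappa=C\sqrt h$. Now
\[
F_{st}(z_s)-F_{s\tau}(z_s)-F_{\tau t}(z_\tau)=\mc H\big(z_s+\mc I_{s\tau}(z_s),\sqrt hz_s\big)-\mc H\big(z_\tau,\sqrt hz_\tau\big).
\]
By \eqref{eq:euler}, the two arguments differ by at most $Ch$ in every $L^q$. So the left hand side has $L^2$-norm at most $Ch^{1/2+9/10}=Ch^{7/5}$.

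Consider the sum of $F_{s't'}(z_{s'})$ over the dyadic subintervals $[s',t']$ of generation $k$. Passing to generation $k+1$ changes it by at most $C2^{-2k/5}(t-s)^{7/5}$ in $L^2$. The sums converge to $\int_s^tf_d(r,z_r)dr$, by \eqref{eq:euler} and because $f_d$ is Lipschitz in $w$. This proves $(i)$.

$(ii)$ Divide $[s,t]$ into $J$ equal parts. By $(i)$, replacing each integral by the corresponding $F^k$ costs at most $CJ^{-2/5}$ in total. So it suffices to show that $F^k_{st}(z_s^k)\to0$ in probability on every fixed interval. The variables $z_s^k$ are tight. The estimate for $\mc H$, used on $[s,t]$, shows that the local H\"older constants of $F^k_{st}$ are bounded in $L^p$. By taking a finite net, we reduce the claim to $F^k_{st}(w)\to0$ for deterministic $w$.

Write $f_d^k(r,w)=g^k(r,\Pi_dw,w)$ as in (P3). Put $\hat z_r=w+\mc I_{sr}(w)$ and $\eta_r=\Pi_d\hat z_r$. The $g^k$ are uniformly Lipschitz in their last argument. In that argument we may therefore approximate $\hat z$ by a step process with finitely many values. It remains to show that
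\[
\int_{s'}^{t'}g^k(r,\eta_r,\bar w)dr\to0
\]
for fixed $\bar w$ and $[s',t']\subset[s,t]$. The functions $g^k(\cdot,\cdot,\bar w)$ tend to zero weak*. This follows from $f^k\wto0$ by changing the variable $x$ and approximating the argument $\bm y$, now a bounded function of time, by simple functions. By (P3), the Gaussian vector $(\eta_r,\eta_{r'})$ has a density for $s<r<r'$. So the second moment of the last integral is the integral of $g^k\otimes g^k$ against a fixed $L^1$ function. It tends to zero, because sums of product functions are dense in $L^1$.
\end{proof}

\section{Solution of the noisy memory SDE with measurable drift}
\label{sec:solution}

We return to random $\Gamma$. Note that $B$ is also a Brownian motion in the filtration $\mc F_t\vee\sigma(\Gamma)$. Given countably many market processes, we may pass to their canonical space and condition on $\Gamma$. Under almost every conditional law we are in the setting of Section~\ref{sec:estimates}. There, the probability that $|\ell|$ or $|M|$ exceeds $R$ tends to zero as $R\to\infty$, uniformly over all market processes.

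\begin{proposition}\label{prop:average}
Let $X^k$ be market processes and $f^k\in\mc C(2L)$.
\begin{enumerate}
\item[$(i)$] If $f^k\wto0$, then $\int_0^\cdot f^k(t,S^k(t))dt\to0$ ucp.
\item[$(ii)$] If $\int|f^k|_*d\mathfrak m\to0$, then $E\int_0^T|f^k(t,S^k(t))|dt\to0$.
\item[$(iii)$] If $\tilde X^k$ are market processes with $S^k-\tilde S^k\to0$ ucp, then for every $f\in\mc C(L)$ we have $E\int_0^T|f(t,S^k(t))-f(t,\tilde S^k(t))|dt\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use repeatedly that $|f|\le(1+|\bm y|)|f|_*$ and that the variables $\sup_t|\bm Y^k(t)|$ are tight.

$(i)$ Apply Remark~\ref{rem:class}$(i)$ to $f^k$, with $\mu$ the sum of $\mathfrak m$ and the expected occupation measure of $(t,X^k(t),\bm\Lambda^k(t))$. This allows us to assume that the $f^k$ are smooth. Condition on $\Gamma$, localize, and apply Lemma~\ref{lem:freeze}$(ii)$ with $d=0$ on each interval $I$. Letting $R\to\infty$ gives convergence in probability at each time. It is uniform in time because the integrands are bounded.

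$(ii)$ Apply $(i)$ to the functions $|f^k|_*$, which belong to $\mc C(2L)$.

$(iii)$ This is clear for smooth $f$. The general case follows from Remark~\ref{rem:class}$(i)$, since the convergence in $(ii)$ holds along any sequence of market processes and is therefore uniform over them.
\end{proof}

A sequence of market processes $X^k$ with drifts $\beta^k$ is an \emph{approximate solution} for $b$ if
\[
\int_0^\cdot\big(\beta^k(t)-b(t,S^k(t))\big)dt\to0\quad\mbox{ucp}.
\]

\begin{proposition}\label{prop:compare}
If $(X^k)$ and $(\tilde X^k)$ are approximate solutions for the same $b\in\mc C(L)$, then $S^k-\tilde S^k\to0$ ucp.
\end{proposition}

\begin{proof}
Apply Remark~\ref{rem:class}$(i)$ with the occupation measures of $X^k$ and $\tilde X^k$. We get smooth $b^k\in\mc C(L)$ such that
\begin{equation}\label{eq:approx}
E\sup_{t\le T}\Big|\int_0^t\big(\beta^k(r)-b^k(r,S^k(r))\big)dr\Big|\to0,
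\end{equation}
and likewise for $\tilde X^k$. Every subsequence has a further subsequence along which this holds conditionally on almost every $\Gamma$. So we may take $\Gamma$ deterministic.

Fix $R$. Let $\Omega_k$ be the event that $|\ell|,|M|\le R$ on $[-\delta_n,T]$ for both processes, and replace them by their localized versions. On an interval $I=[a,a']$, let $z^k,\tilde z^k$ be the unfolded processes, and let $\Phi^k$ be the flow for $b^k$.

First we estimate the local error $e^k_{st}=z_t^k-\Phi^k_{s,t}(z_s^k)$. Write $\hat z_r=\Phi^k_{s,r}(z_s^k)$. The processes $z^k$ and $\hat z$ are ordered and agree at time $s$. By \eqref{eq:euler}, $\|z_r^k-\hat z_r\|_2\le C(r-s)$. Hence the stochastic integrals and the terms $\sigma_d^2$ contribute at most $C(t-s)^{3/2}$ to $\|e_{st}^k\|_2$. What remains in block $d\in D_0$ is
\[
\int_s^t\big(\beta^k(r-d)-b_d^k(r,z_r^k)\big)dr+\int_s^t\big(b_d^k(r,z_r^k)-b_d^k(r,\hat z_r)\big)dr .
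\]
On $\Omega_k$ we have $b_d^k(r,z_r^k)=b^k(r-d,S^k(r-d))$. So the first integral, multiplied by $\bm 1_{\Omega_k}$, tends to zero in $L^1$ by \eqref{eq:approx}. By Lemma~\ref{lem:freeze}$(i)$, both parts of the second integral are within $C(t-s)^{7/5}$ of the same variable $F_{st}(z_s^k)$. Therefore
\begin{equation}\label{eq:local}
\limsup_kE\big[\bm 1_{\Omega_k}|e_{st}^k|\big]\le C(t-s)^{7/5}.
\end{equation}

Next, fix $t\in I$ and divide $[a,t]$ into $J$ equal parts by points $s_j$. By the flow property,
\[
z_t^k-\Phi^k_{a,t}(z_a^k)=\sum_{j=1}^J\Big\{\Phi^k_{s_j,t}\big(z^k_{s_j}\big)-\Phi^k_{s_j,t}\big(z^k_{s_j}-e^k_{s_{j-1}s_j}\big)\Big\}.
\]
By \eqref{eq:flowsub} and \eqref{eq:local},
\[
\limsup_kE\big[\bm 1_{\Omega_k}|z_t^k-\Phi^k_{a,t}(z_a^k)|\big]\le CJ\cdot J^{-\frac75\cdot\frac9{10}}=CJ^{-13/50}.
\]
Since $J$ is arbitrary, the left hand side is zero. The same holds for $\tilde z^k$.

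Finally, assume that $\bm 1_{\Omega_k}|(\ell^k,M^k)(t)-(\tilde\ell^k,\tilde M^k)(t)|\to0$ in $L^1$ for every $t\le a$. This is true for $a=0$. Then $\bm 1_{\Omega_k}|z_a^k-\tilde z_a^k|\to0$ in $L^1$. By \eqref{eq:flowsub} and the previous step, $\bm 1_{\Omega_k}|z_t^k-\tilde z_t^k|\to0$ in $L^1$ for $t\in I$. The block $d=0$ extends the assumption to $t\le a'$, and by induction it holds up to $T$. Letting $R\to\infty$, we get convergence in probability at each time for the original processes. By tightness of $(\ell,M)$ in the space of continuous paths, it is uniform.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[$(i)$] For every $b\in\mc C(L)$, the SDE \eqref{eq:SDE} has a solution adapted to the filtration generated by $B$ and $\tilde N$. Any two $(\mc F_t)$-adapted solutions are indistinguishable.
\item[$(ii)$] Let $b^k\wto b$ and $f^k\wto f$ in $\mc C(L)$, and let $S^k,S$ correspond to the solutions for $b^k,b$. Then
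\[
S^k\to S\quad\mbox{and}\quad\int_0^\cdot f^k(t,S^k(t))dt\to\int_0^\cdot f(t,S(t))dt\qquad\mbox{ucp}.
\]
In particular, these processes do not change if $b$ and $f$ are modified on a Lebesgue null set of $(t,x,\bm\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Uniqueness is Proposition~\ref{prop:compare} for constant sequences. For existence, take smooth $b^k\in\mc C(L)$ with $\int|b^k-b|_*d\mathfrak m\to0$. Let $X^k$ be the corresponding strong solutions, with drifts $\beta^k=b^k(\cdot,S^k)$. By Proposition~\ref{prop:average}$(ii)$,
\[
\beta^k-b(\cdot,S^k)\to0\quad\mbox{in }L^1(dt\times P).
\]
So every subsequence is an approximate solution for $b$, and $(S^k)$ is Cauchy in ucp by Proposition~\ref{prop:compare}. By Proposition~\ref{prop:average}$(iii)$, the sequence $b(\cdot,S^k)$ is Cauchy in $L^1(dt\times P)$. Hence $\beta^k$ converges to some $\beta$. Let $X$ be the market process with drift $\beta$. Then $S^k\to S$ ucp, and Proposition~\ref{prop:average}$(iii)$ gives $\beta=b(\cdot,S)$. Thus $X$ solves \eqref{eq:SDE}. It is adapted to $B$ and $\tilde N$, because the $X^k$ are.

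$(ii)$ By Proposition~\ref{prop:average}$(i)$ applied to $b^k-b$, the sequence $(X^k)$ is an approximate solution for $b$. Hence $S^k\to S$ ucp. For the integrals, apply Proposition~\ref{prop:average}$(i)$ to $f^k-f$ and Proposition~\ref{prop:average}$(iii)$ to $f$.
\end{proof}

The next theorem shows that the regularization comes from forgetting, and that it does not extend to delay and noisy memory of the same span. As in the counterexample of \cite{LST}, we find a combination of the variables in which the noise cancels.

\begin{theorem}\label{thm:sharp}
Let $n=1$, $\delta=\delta_1<T$, $\sigma=1$, $\gamma=0$ and $\xi=1$. Consider either of the following changes to the setting.
\begin{enumerate}
\item[$(a)$] $\Lambda(t)$ is replaced by $\int_0^tXdB$, and $b$ does not depend on $y$.
\item[$(b)$] $\Lambda$ is unchanged, but the regularity of $b$ in $y$ is dropped.
\end{enumerate}
In each case, \eqref{eq:SDE} has no solution for some bounded Borel $b$. Also, for every $\theta\in[1/2,1)$, it has two solutions with different laws for some bounded $b$ that is $\theta$-H\"older continuous in $(x,y,\lambda)$.
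\end{theorem}

\begin{proof}
In case $(a)$, take $b=\phi(x-1-\lambda)$, $\varrho=X-1-\Lambda$ and $[t_0,t_1]=[0,T]$. In case $(b)$, take $[t_0,t_1]=[\delta,2\delta\wedge T]$, $b=\bm 1_{[t_0,t_1]}(t)\phi(x-y-\lambda)$ and $\varrho=X-Y-\Lambda$. In both cases, a solution satisfies
\[
\varrho(t)=\int_{t_0}^tX(s)\phi(\varrho(s))ds,\qquad t\in[t_0,t_1].
\]
Let $\phi=1$ on $(-\infty,0)$ and $\phi=-1$ on $[0,\infty)$. Then $\varrho^2$ is nonincreasing, so $\varrho=0$. This gives $\int_{t_0}^tXds=0$, which is impossible.

Now let $\phi(r)=\min\{1,(r^+)^\theta\}$ and $\kappa=\theta/(1-\theta)\ge1$. The driftless process $X^0$ is a solution. Solve the locally Lipschitz system
\[
\dot A=\min\{1,Q^\kappa\},\qquad\dot Q=(1-\theta)X^0e^A\min\{1,Q^{-\kappa}\},\qquad A(t_0)=Q(t_0)=0
\]
on $[t_0,t_1]$, and extend $A$ by constants outside. Then $X=X^0e^A$ is a second adapted solution, with $\varrho=Q^{1/(1-\theta)}$. It has a strictly larger value of $E[\ln X(T)]$.
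\end{proof}

\section{Nash equilibria for FBSDE games with delay and noisy memory}
\label{sec:games}

From now on, $(\mc F_t)$ is generated by $B$ and $\tilde N$. There are $m$ players. Player $i$ has a compact metric action set $U_i$ and observes a fixed subvector $O_i(t)$ of $(X(t),\bm\Lambda(t))$. The main example is $O_i=(X,\Lambda_i)$.

Let $U=U_1\times\dots\times U_m$ and $\mb H=\mb R\times\mb R\times L^2(\nu)$. The drift $b$ and the profit rates $f_i$ are functions of $(t,x,\bm y,\bm\lambda)$ and $\bm u\in U$. The generators $g_i$ depend in addition on $v\in\mb H$. The coefficients $\sigma$ and $\gamma$ are not controlled. We assume:

\begin{itemize}
\item[(A3)] For all $\bm u$ and $v$, we have $b(\cdot,\bm u),f_i(\cdot,\bm u)\in\mc C(L)$ and $g_i(\cdot,v,\bm u)\in\mc C(L(1+|v|))$. These functions are continuous in $\bm u$, and $g_i$ is $L$-Lipschitz in $v$. The functions $\varphi_i,h_i,\psi_i:\mb R\to\mb R$ are bounded and continuous.
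\end{itemize}

A \emph{rule} for player $i$ is a Borel map $\alpha_i$ from the pairs $(t,o_i)$ to the probability measures on $U_i$, that is, a relaxed feedback control. It is \emph{ordinary} if its values are point masses. We identify rules that agree a.e. The set $\mc A_i$ of rules carries the weakest topology for which $\iint\kappa\,d\alpha_i\,dt\,do_i$ is continuous for every integrable $C(U_i)$-valued function $\kappa$ of $(t,o_i)$. It is compact and metrizable, see Warga~\cite{Warga}.

For a profile $\alpha=(\alpha_1,\dots,\alpha_m)$ and a coefficient $c$, let $c^\alpha$ be the integral of $c$ over $\bm u$ with respect to $\bigotimes_i\alpha_i(t,o_i)$. Then $b^\alpha\in\mc C(L)$. By Theorem~\ref{thm:main}, every profile determines a unique solution $X$ of \eqref{eq:SDE} with drift $b^\alpha$. Let $V_i=(W_i,Z_i,K_i)$ be the unique square integrable solution (see \cite{BBP}) of
\begin{equation}\label{eq:BSDE}
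\begin{array}{rcl}
dW_i(t)&=&-g_i^\alpha(t,S(t),V_i(t))dt+Z_i(t)dB(t)+\int_{\mb R}K_i(t,\zeta)\tilde N(dt,d\zeta),\\[\smallskipamount]
W_i(T)&=&h_i(X(T)).
\end{array}
\end{equation}
Together, \eqref{eq:SDE} and \eqref{eq:BSDE} form a forward backward SDE (FBSDE). As in \cite{Dahl}, the performance of player $i$ is
\begin{equation}\label{eq:J}
J_i(\alpha)=E\Big[\int_0^Tf_i^\alpha(t,S(t))dt+\varphi_i(X(T))+\psi_i(W_i(0))\Big].
\end{equation}

A \emph{mixed strategy} is a Borel probability measure on $\mc A_i$. The players draw their rules independently, once, before the game starts, and the payoff is the average of $J_i$ over the draws. A profile of mixed strategies is an \emph{$\varepsilon$-Nash equilibrium} if no player can gain more than $\varepsilon$ by deviating, and a \emph{Nash equilibrium} if this holds with $\varepsilon=0$.

\begin{lemma}\label{lem:payoff}
Let $\alpha^k,\tilde\alpha^k$ be profiles such that $c^{\alpha^k}-c^{\tilde\alpha^k}\wto0$ for $c=b$, $c=f_i$ and $c=g_i(\cdot,v,\cdot)$, for all $v\in\mb H$. Then $J_i(\alpha^k)-J_i(\tilde\alpha^k)\to0$.
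\end{lemma}

\begin{proof}
Drop the index $i$, and write $b^k,f^k,g^k$ for the coefficients under $\alpha^k$. Argue as in Remark~\ref{rem:class}$(ii)$, with a countable dense set of pairs $(\bm y,v)$. Every subsequence has a further subsequence along which $b^k\wto b^*$, $f^k\wto f^*$ and $g^k(\cdot,v)\wto g^*(\cdot,v)$ for all $v$. The limits satisfy the bounds in (A3). Let $S$, $V=(W,Z,K)$ and $J^*$ be defined by \eqref{eq:SDE}, \eqref{eq:BSDE} and \eqref{eq:J} with the limit coefficients. The coefficients under $\tilde\alpha^k$ have the same limits, so it suffices to prove that $J(\alpha^k)\to J^*$.

The first two terms of \eqref{eq:J} converge by Theorem~\ref{thm:main}$(ii)$. For the third, put
\[
r^k(t)=\int_0^t\big(g^k(s,S^k(s),V(s))-g^*(s,S(s),V(s))\big)ds .
\]
If $V$ is replaced by a step process with finitely many values, then $E[\sup_t|r^k(t)|^2]\to0$ by Theorem~\ref{thm:main}$(ii)$ and bounded convergence. Such processes are dense in $L^2(dt\times P;\mb H)$, and the generators are uniformly Lipschitz. So the convergence holds for $V$ itself.

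The process $\bar W=W^k-W+r^k$ solves a BSDE with martingale integrands $Z^k-Z$ and $K^k-K$. Its terminal value $h(X^k(T))-h(X(T))+r^k(T)$ tends to zero in $L^2$. Its generator is $g^k(t,S^k,V^k)-g^k(t,S^k,V)$, which is bounded by
\[
L\big(|\bar W|+|r^k|+|Z^k-Z|+\|K^k-K\|_{L^2(\nu)}\big).
\]
It\^o's formula for $\bar W^2$ and Gronwall's lemma give $\bar W(0)=W^k(0)-W(0)\to0$ in $L^2$.
\end{proof}

We say that the controls \emph{enter additively} if each of $b,f_i,g_i$ is a sum of $m$ terms, where term $j$ depends on $\bm u$ only through $u_j$. For nondegenerate diffusions without memory, this condition and the weak* topology on feedback controls were used by Borkar and Ghosh~\cite{BG}.

\begin{theorem}\label{thm:nash}
Assume (A1)--(A3). Then the following hold for every $T>0$.
\begin{enumerate}
\item[$(i)$] If the controls enter additively, there is a Nash equilibrium in mixed strategies.
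\item[$(ii)$] If $m=2$ and $J_1=-J_2$, there is a saddle point in mixed strategies.
\item[$(iii)$] For every $\varepsilon>0$, there is an $\varepsilon$-Nash equilibrium in mixed strategies.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c$ be one of the coefficients in Lemma~\ref{lem:payoff}, fix $\bm y$, and let $\phi\in L^1(\mc O)$. Then $\kappa=\phi c$ belongs to $L^1(\mc O;C(U))$, and $\int\phi c^\alpha=\int\kappa^\alpha$. Integrating out the other players' actions and the variables not observed by player $j$, we see that this integral is continuous in $\alpha_j$. By Lemma~\ref{lem:payoff}, each $J_i$ is separately continuous. It is therefore Borel, and it is bounded.

$(i)$ Here $\int\kappa^\alpha$ is a sum of continuous functions of the single rules $\alpha_j$. So the $J_i$ are jointly continuous. By Glicksberg's theorem~\cite{Glicksberg}, a game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium.

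$(ii)$ By dominated convergence, the average of $J_1$ is affine and continuous in each mixed strategy separately. The sets of mixed strategies are convex and compact. Sion's minimax theorem~\cite{Sion} gives equality of the upper and lower values, and both are attained by semicontinuity.

$(iii)$ Divide $[0,T]$ into $2^k$ equal intervals, and the axes of $x$ and of each $\lambda_j$ into dyadic intervals of length $2^{-k}$. Let $\mc A_i^k$ be the set of rules that are constant on the resulting cells in $(t,o_i)$. It is compact, and convergence in it means convergence on each cell. Such convergence of all the rules implies pointwise convergence of the $c^\alpha$. Hence the $J_i$ are jointly continuous on $\prod_j\mc A_j^k$, and the restricted game has a mixed Nash equilibrium.

For $\alpha_i\in\mc A_i$, let $\bar\alpha_i\in\mc A_i^k$ be given by its averages over the cells. Suppose that $\alpha_j\in\mc A_j^k$ for all $j\ne i$. If $\kappa$ is constant on the cells of $\mc O$ of some generation $k_0\le k$, then
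\[
\int\kappa^{(\alpha_i,\alpha_{-i})}=\int\kappa^{(\bar\alpha_i,\alpha_{-i})} .
\]
As $k_0$ varies, such $\kappa$ are dense in $L^1(\mc O;C(U))$. So for each $\kappa$ the difference of the two sides tends to zero as $k\to\infty$, uniformly in the rules. By Lemma~\ref{lem:payoff},
\[
\varepsilon_k:=\max_i\ \sup\big\{|J_i(\alpha_i,\alpha_{-i})-J_i(\bar\alpha_i,\alpha_{-i})|:\ \alpha_i\in\mc A_i,\ \alpha_j\in\mc A_j^k\mbox{ for }j\ne i\big\}\to0 .
\]
An equilibrium of the restricted game is an $\varepsilon_k$-Nash equilibrium of the full game.
\end{proof}

\begin{remark}
For one player, the proof gives an optimal rule without any draw. For two players, the draw cannot be omitted in general. Let $T=1$, $U_i=[0,1]$, $O_1=O_2$, $b=f_i=\varphi_i=h_i=0$, $g_i=u_1-u_2$ and $\psi_1(w)=-\psi_2(w)=\min\{w^2,1\}$. Against a given rule, player 2 gets $J_1=0$ by copying it, while player 1 gets $J_1\ge1/4$ with one of the constant actions $0$ and $1$.
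\end{remark}

\section{Equilibrium consumption in a market with noisy memory}
\label{sec:example}

Let $m=n=2$ and $O_i=(X,\Lambda_i)$. Player $i$ consumes at a relative rate $c_i\in[\underline c,\overline c]\subset(0,\infty)$, and
\[
dX(t)=X(t^-)\Big[\big(\mu(t,S(t))-c_1-c_2\big)dt+\sigma(t,S(t))dB(t)+\int_{\mb R}\gamma(t,\zeta)\tilde N(dt,d\zeta)\Big].
\]
Besides (A1) and (A2), assume that $\mu,\sigma^2\in\mc C(L)$ and $\inf\gamma>-1$. For instance, the growth rate $\mu$ may switch whenever a noisy memory crosses a threshold. The performance is $J_i=E[W_i(0)]$, where $W_i(T)=0$ and the generator is
\[
g_i=a_i(t)W_i+\eta_i(t)\ln Y_i+\kappa_i(t,\Lambda_i)+\ln(c_iX).
\]
Here $a_i,\eta_i,\kappa_i$ are bounded deterministic Borel functions. The term $\kappa_i(t,\Lambda_i)$ replaces a multiple of $\ln\Lambda_i$ in \cite{Dahl}, which is not defined when the memory is negative.

The logarithms of $X$ and $Y_i$ are unbounded, but they can be removed. Put $\pi_i(t)=\exp(\int_0^ta_i(s)ds)$ and
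\[
P_i(t)=\int_t^T\big(\pi_i(s)+\pi_i(s+\delta_i)\eta_i(s+\delta_i)\bm 1_{[0,T-\delta_i]}(s)\big)ds .
\]
Solve the linear BSDE, insert $\ln X=\ln\Gamma+\ell$ from \eqref{eq:log}, and use Fubini's theorem. Up to a constant that does not depend on the controls,
\[
J_i=E\int_0^T\Big\{P_i(t)\big(\mu-\tfrac12\sigma^2-c_1-c_2\big)+\pi_i(t)\big(\kappa_i+\ln c_i\big)\Big\}dt,
\]
with the integrand averaged over the actions for relaxed rules. In this form the game satisfies (A3), and the controls enter additively. By Theorem~\ref{thm:nash}$(i)$, it has a mixed Nash equilibrium.

Now replace each rule of player $i$ by the ordinary rule given by its mean. This map is Borel, since the mean is weakly continuous, hence norm measurable, as a map into a weighted $L^2$ space. The replacement changes neither $X$ nor the performance of the other player. By Jensen's inequality, it does not decrease $J_i$. Hence there is a Nash equilibrium in which each player draws an ordinary consumption rule $c_i(t,X(t),\Lambda_i(t))$.

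If $\mu$ and $\sigma$ depend on time only and $\kappa_i=0$, the integrand can be maximized pointwise. Where $P_i>0$, this gives the projection of $\pi_i(t)/P_i(t)$ onto $[\underline c,\overline c]$. This is the closed form rate of \cite{Dahl}, restricted to our action set.

\section{Conclusion}

We have shown that the noise leaving a finite memory window regularizes a positive market with noisy memory. Under (A1) and (A2), the SDE is strongly well posed for bounded relative drifts that are measurable in the state and the noisy memories and have two bounded derivatives in the delayed values. Its solution depends continuously on the drift in the weak* topology. This makes all Borel feedback rules of the state and the noisy memories admissible. Under (A3), it gives mixed equilibria in additive and in two-player zero-sum games, and approximate equilibria in general. Our equilibria are in feedback rules, so they do not settle existence for the open-loop game of \cite{Dahl}. We also leave open the cases of a market that can reach zero, of controlled noise coefficients, and of a drift that is only Lipschitz in the delayed values.

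\end{document}
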